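\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathsf{E}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\rmin}{\underline{r}_n}

\begin{document}

\title{On the Asymptotic Inadmissibility of Every Minimax Estimator\\
Under Structure-Agnostic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
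\maketitle

\begin{abstract}
A structure-agnostic (SA) model assumes that a fixed pilot estimate has squared error at most
$r_n$. \citet{lmr} showed that, for several quadratic functionals, the Double Machine Learning
(DML) estimator is asymptotically inadmissible under such a model, although it attains the minimax
rate $r_n^2+n^{-1}$. We ask which estimators are asymptotically admissible. Plug-in estimators,
which ignore the sample, are. We prove a converse for a general class of smooth functionals: every
asymptotically admissible estimator agrees with a plug-in estimator, up to exponentially small
error, on a ball whose radius is a fixed fraction of that of the model. No form or regularity is
imposed on the estimator. For the quadratic functional in the Gaussian sequence model, the quadratic
density integral functional and the expected conditional variance of a binary response, the best
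worst-case mean squared error among asymptotically admissible estimators is therefore of exact
order $r_n$ whenever $n^{-1}\ll r_n\ll1$. Every rate-minimax estimator is inadmissible, and no
admissible estimator dominates DML. These last two conclusions also hold for a version of the
expected conditional covariance model. In a one-dimensional submodel, by contrast, the same
criterion admits a root-$n$ consistent admissible estimator. Finally, in the sequence model, every
estimator that improves on DML can itself be improved without knowledge of $r_n$, with a risk ratio
that tends to zero at some law.
\end{abstract}

\allowdisplaybreaks

\section{Introduction}\label{sec:intro}

Consider estimating a real functional $\psi(\theta)$ from a sample of size $n$ with joint law
$\bbP_\theta$, where $\theta=(\theta_1,\dots,\theta_J)$ is infinite-dimensional. Suppose that a
pilot estimate $\hat\theta$ has been computed from separate data and is treated as fixed. The
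plug-in estimator $\psi(\hat\theta)$ has an error of first order in $\hat\theta-\theta$. The Double
Machine Learning (DML) estimator \citep{dml} adds the sample mean of an estimated influence
function, which leaves a bias of second order.

\citet{bkw} proposed to compare such procedures under the \emph{structure-agnostic} (SA) model,
whose parameter set is
\begin{equation}\label{eq:sa}
\Theta_n=\{\theta\in\calK:\ \|\theta_j-\hat\theta_j\|^2\le r_{n,j},\ j=1,\dots,J\}.
\end{equation}
Each $\theta_j$ lies in a Hilbert space $\calH$, which for us is $\ell^2$ or a closed subspace of
$L^2([0,1]^d)$. The convex set $\calK\subset\calH^J$ contains $\hat\theta$ and records constraints
such as positivity. It imposes no smoothness or sparsity. For quadratic functionals with a single
radius $r_n\gg n^{-1}$, the worst-case mean squared error (MSE) of DML is of order $r_n^2+n^{-1}$,
and this is the minimax rate. The plug-in estimator attains only $r_n$. DML is also minimax for the
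expected conditional covariance \citep{bkw} and for average treatment effects \citep{js}.

\citet{lmr} then showed that DML is \emph{asymptotically inadmissible} for functionals whose bias
has a known sign. A higher-order influence function (HOIF) estimator \citep{hoif} has MSE at most
$1+o(1)$ times that of DML throughout $\Theta_n$, and a smaller MSE at some laws. They compare this
with Stein's paradox.

\subsection*{Our Contribution}

The comparison raises a question. In Stein's problem the process of improvement can be brought to an
end, since there are estimators that dominate the sample mean and are themselves admissible
\citep{strawderman}. Which estimator plays that role for DML? More generally, how accurate can an
asymptotically admissible estimator be under an SA model?

We show that no estimator plays that role. For quadratic functionals, admissibility costs the entire
gain in rate that debiasing provides. Throughout, estimators have finite MSE
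$\mse_\theta(T)=\E_\theta\{T-\psi(\theta)\}^2$, and any auxiliary randomization is counted as part
of the data.

\begin{definition}[Asymptotic admissibility]\label{def:adm}
An estimator sequence $T'$ is \emph{asymptotically no worse} than $T$, written $T'\preceq T$, if
there are $\epsilon_n\to0$ such that
\[
\mse_\theta(T_n')\le(1+\epsilon_n)\,\mse_\theta(T_n)\qquad\text{for all }\theta\in\Theta_n .
\]
The sequence $T$ is \emph{asymptotically inadmissible} if there are $T'\preceq T$ and $\delta>0$
such that, for infinitely many $n$, $\mse_\theta(T_n')<(1-\delta)\,\mse_\theta(T_n)$ at some
$\theta\in\Theta_n$. Otherwise $T$ is \emph{asymptotically admissible}.
\end{definition}

Equivalently, $T$ is asymptotically admissible if $T'\preceq T$ implies $T\preceq T'$. The relation
$\preceq$ is the first clause of Definition~1 of \citet{lmr}. Their second clause asks for a gain at
every large $n$ but allows it to vanish. Appendix~\ref{app:criterion} explains why a gain of fixed
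size is needed to make our question nontrivial.

We work under two assumptions, both verified in each example below. The letters $c$ and $C$ denote
positive constants, and $\|\cdot\|_\infty$ is the supremum norm. The pilot may depend on $n$. Put
$\rmin=\min_jr_{n,j}$, and suppose that $r_{n,j}\le1$, that $n\rmin\to\infty$, and that
$\|\theta\|_\infty\le C$ on $\Theta_n$. Call $\theta\in\Theta_n$ \emph{saturated} if all $J$
inequalities in \eqref{eq:sa} are equalities.

\begin{assumption}[The experiment]\label{as:exp}
For all large $n$, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item $\bbP_{\theta'}(E)^2\le e^{Cn\|\theta'-\theta\|^2}\bbP_\theta(E)$ for all events $E$ and all
$\theta,\theta'\in\calK$.
\item For each bounded $g\in\calH^J$ there is a statistic $S(g)$ such that, for all
$\theta\in\calK$, the variable $\xi=\sqrt n\{S(g)-\langle g,\theta\rangle\}$ satisfies
$\E_\theta\xi^2\le C\|g\|^2$, and $\E_\theta e^{y\xi}\le e^{Cy^2\|g\|^2}$ whenever
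$|y|\,\|g\|_\infty\le\sqrt n$.
\item For every bounded statistic $F$, the map $\theta\mapsto\E_\theta F$ is weakly sequentially
continuous on $\calK$. Every point of $\Theta_n$ is the weak limit of a sequence of saturated
points.
\end{enumerate}
\end{assumption}

\begin{assumption}[The functional]\label{as:fun}
There are gradients $\dot\psi_\theta\in\calH^J$ and numbers $\omega_n\to0$ such that, for all large
$n$ and all $\theta,\theta'\in\Theta_n$, we have $\|\dot\psi_\theta\|_\infty\le C$,
$\|\dot\psi_\theta-\dot\psi_{\hat\theta}\|\le\omega_n$, and
\begin{equation}\label{eq:rem}
|\psi(\theta')-\psi(\theta)-\langle\dot\psi_\theta,\theta'-\theta\rangle|
\le\omega_n\sum_{j=1}^Jr_{n,j}^{-1/2}\|\theta_j'-\theta_j\|^2 .
\end{equation}
Moreover, $\dot\psi_{\hat\theta,j}=\mu_ju_j$ with $\|u_j\|=1$ and $c\le\mu_j\le C$, and the two
\emph{poles} $\theta^\pm=(\hat\theta_j\pm r_{n,j}^{1/2}u_j)_{j\le J}$ belong to $\calK$.
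\end{assumption}

Assumption~\ref{as:exp}(3) is where the lack of structure enters: at a fixed sample size, any given
statistic is insensitive to a sufficiently oscillatory perturbation. Assumption~\ref{as:fun} puts no
sign condition on the remainder, so monotone bias is not required.

\setcounter{theorem}{-1}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:exp} and~\ref{as:fun}, there is a constant $c>0$, not depending on the
estimator, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every plug-in sequence $\psi(\tilde\theta_n)$ with nonrandom $\tilde\theta_n\in\Theta_n$ is
asymptotically admissible.
\item If $T$ is asymptotically admissible, then for all large $n$ there is a nonrandom
$\tilde\theta_n\in\Theta_n$ such that
\[
\bbP_\theta\Big(\sqrt n\,|T_n-\psi(\tilde\theta_n)|>e^{-cn\rmin}\Big)\le e^{-cn\rmin}
\quad\text{for all }\theta\in\Theta_n\text{ with }\|\theta-\tilde\theta_n\|^2\le c\,\rmin .
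\]
\item If $T$ is asymptotically admissible, then
$\sup_{\theta\in\Theta_n}\mse_\theta(T_n)\ge c\,\rmin$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose in addition that the worst-case MSE of DML is $o(\rmin)$. Then every rate-minimax estimator
is asymptotically inadmissible, and so is every estimator that is asymptotically no worse than DML.
In particular, the asymptotically admissible estimators do not form a complete class.
\end{corollary}

\begin{remark}
The corollary applies even to estimators that are admissible at each sample size. For fixed $n$, the
estimators whose MSE is nowhere larger than that of DML form a convex subset of
$L^2(\bbP_{\hat\theta})$. This set is closed, by Fatou's lemma and Assumption~\ref{as:exp}(1). It
has a unique element nearest to the constant $\psi(\hat\theta)$, and uniqueness makes that element
admissible. The sequence of these elements is asymptotically inadmissible.
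\end{remark}

\begin{remark}[Earlier work]
The closest result is that of \citet{lmr}, which compares two particular estimators and needs the
worst-case bias of DML to be at least of order $n^{-1/2}$. Theorem~\ref{thm:main} concerns all
estimators, including their HOIF estimator, and it also covers the regime in which that bias is
negligible. \citet{cs} and \citet{et} have since developed second-order corrections in directions
chosen from the data, and the latter paper characterizes the variance cost of correction.
\citet{gu} and \citet{hu} obtain minimax rates under other descriptions of a black-box learner. To
our knowledge, the existence of accurate admissible estimators has not been examined in this
literature.

Several tools that we use are classical. The change of measure that limits superefficiency is the
argument of \citet{bl}. Oscillating perturbations appear in the impossibility results of
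\citet{donoho} and \citet{rb}. The local asymptotic admissibility of efficient estimators of a real
parameter is due to \citet{hajek}, and \citet{blz} show that superefficiency is much more widespread
in infinite dimensions. The main difficulty here is that the estimator to be improved may itself
have an exponentially small risk at some laws. Its competitor must match that risk to within a
factor $1+o(1)$.
\end{remark}

The proof rests on the following observation. Near the pole $\theta^+$, the boundary of $\Theta_n$
is almost parallel to the level sets of $\psi$. At any chosen saturated point there, one can
construct an upper confidence bound for $\psi$ that is valid on the whole model and has a standard
error much smaller than $n^{-1/2}$. An admissible estimator must respect all of these bounds.
However, it behaves at some saturated points just as it does at nearby interior points, so it
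overshoots at some of them. Only extreme superefficiency elsewhere can prevent us from correcting
the overshoot.

To make this precise, write $\rho_j=(nr_{n,j})^{1/2}$, $\rho=\min_j\rho_j$ and
$x_j(\theta)=r_{n,j}^{-1/2}(\theta_j-\hat\theta_j)$. Define the \emph{depth} of $\theta$ by
\[
s(\theta)=\sum_{j=1}^J\rho_j\mu_j\{1-\langle u_j,x_j(\theta)\rangle\},
\qquad\text{and put}\qquad N=s(\hat\theta)\ge c\rho .
\]
The depth is affine and nonnegative on $\Theta_n$, with $s(\theta^+)=0$ and $s(\theta^-)=2N$. For an
estimator $T$, let $R(\theta)=n\,\mse_\theta(T)$ and $R^+(\theta)=n\,\E_\theta\{T-\psi(\theta)\}_+^2$.
For a competitor $T'$, let $R'(\theta)=n\,\mse_\theta(T')$. The next two lemmas hold under
Assumptions~\ref{as:exp} and~\ref{as:fun} for all large $n$. They are proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}[Clipping]\label{lem:clip}
There is a constant $\gamma\in(0,1)$ with the following property. Let $\theta^0$ be saturated, let
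$\max\{1,s(\theta^0)\}\le z\le\rho/2$, and put $\alpha=(\omega_n^2+z/\rho)^{1/2}$. For every $T$
there is a $T'$ such that
\begin{align}
R'(\theta)&\le R(\theta)+C\exp\big[-2\gamma^2\min\{z+s(\theta),\rho\}^2\big]
\quad\text{for all }\theta\in\Theta_n,\label{eq:harm}\\
R'(\theta^0)&\le Cz^2,\label{eq:cap}\\
R'(\theta^0)&\le R(\theta^0)-R^+(\theta^0)+C\alpha^2z^2 .\label{eq:gain}
\end{align}
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
Let $\theta^*\in\Theta_n$ and $t>0$ satisfy $s(\theta^*)+t\le N/2$. There is a
$\theta^1\in\Theta_n$ with $n\|\theta^1-\theta^*\|^2\le Ct^2$ which is the weak limit of a sequence
of saturated points $\theta^0$, each satisfying
\[
s(\theta^0)\le s(\theta^*)+t+1,\qquad
\sqrt n\{\psi(\theta^*)-\psi(\theta^0)\}\ge t-1-C\omega_n\{s(\theta^*)+t+1\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), the plug-in estimator has zero MSE at $\tilde\theta_n$. An estimator that is asymptotically
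no worse must therefore equal $\psi(\tilde\theta_n)$ almost surely under $\tilde\theta_n$. By
Assumption~\ref{as:exp}(1), it does so under every $\theta$.

Parts (ii) and (iii) will follow from this claim: there is a constant $c_*\in(0,\gamma]$ such that
$T$ is asymptotically inadmissible whenever
\begin{equation}\label{eq:floor}
\inf_{\theta\in\Theta_n}R(\theta)\ge e^{-c_*^2\rho^2}\qquad\text{for infinitely many }n.
\end{equation}
To prove the claim we may pass to subsequences freely, setting $T_n'=T_n$ at all other $n$. Along
the subsequence in \eqref{eq:floor}, define
\[
\lambda(\theta)=\{-\log R(\theta)\}_+^{1/2}\le c_*\rho,\qquad
\Lambda=\sup_{\theta\in\Theta_n}\{\lambda(\theta)-\gamma s(\theta)\}\ge0 .
\]
If $z\ge\Lambda/\gamma$, then $\lambda(\theta)\le\gamma\min\{z+s(\theta),\rho\}$ for every $\theta$.
Since $R\ge e^{-\lambda^2}$, the bound \eqref{eq:harm} then gives
$R'\le(1+Ce^{-\gamma^2z^2})R$ on $\Theta_n$. Thus Lemma~\ref{lem:clip} yields $T'\preceq T$ provided
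that $z\ge\Lambda/\gamma$ and $z\to\infty$. It remains to choose $\theta^0$ and $z$ so that the
relative gain at $\theta^0$ does not vanish. After passing to a subsequence, one of two cases
occurs.

\smallskip
\emph{Case 1: $\Lambda\to\infty$.} Choose $\theta^*$ with
$\lambda^*-\gamma s(\theta^*)\ge\Lambda/2$, where $\lambda^*=\lambda(\theta^*)$. Then
$\lambda^*\ge\Lambda/2\to\infty$ and $s(\theta^*)\le\lambda^*/\gamma$. Take $t=\beta\lambda^*$, for
a constant $\beta\in(0,1)$, and $z=3\lambda^*/\gamma$. If $c_*$ is small, then for large $n$
\[
\max\{\Lambda/\gamma,\ s(\theta^*)+t+1\}\le z\le3c_*\rho/\gamma\le\min(\rho,N)/2 ,
\]
so both lemmas apply. The event $E=\{\sqrt n|T-\psi(\theta^*)|>1\}$ has
$\bbP_{\theta^*}(E)\le R(\theta^*)=e^{-(\lambda^*)^2}$. With $\theta^1$ from
Lemma~\ref{lem:descent}, Assumption~\ref{as:exp}(1) gives
\[
\bbP_{\theta^1}(E)^2\le\exp\{(C\beta^2-1)(\lambda^*)^2\}.
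\]
Fix $\beta$ so that $C\beta^2\le1/2$. By Assumption~\ref{as:exp}(3), one of the saturated points
$\theta^0$ in Lemma~\ref{lem:descent} has $\bbP_{\theta^0}(E)\le1/2$. Outside $E$,
\[
\sqrt n\{T-\psi(\theta^0)\}\ge t-2-C\omega_nz\ge t/2
\]
for large $n$. Hence $R^+(\theta^0)\ge t^2/8=c_1z^2$, where $c_1=\beta^2\gamma^2/72$ does not depend
on $c_*$. Since $\alpha^2\le\omega_n^2+3c_*/\gamma$, we can fix $c_*$ so small that the last term of
\eqref{eq:gain} is at most $c_1z^2/2$ for large $n$. Then
$R(\theta^0)-R'(\theta^0)\ge c_1z^2/2$. Together with \eqref{eq:cap}, this keeps
$R'(\theta^0)/R(\theta^0)$ below a constant smaller than one.

\smallskip
\emph{Case 2: $\Lambda$ is bounded.} Now $z$ may diverge as slowly as we wish. Suppose that $R$ is
unbounded along some sequence of saturated points $\theta^0$ of bounded depth. Along a subsequence
we can then take $z^2=o\{R(\theta^0)\}$, and \eqref{eq:cap} gives $R'(\theta^0)/R(\theta^0)\to0$. We
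may therefore assume that $R$ is bounded along every such sequence.

In particular, $R(\theta^+)\le M$ for some $M$. The event
$E=\{\sqrt n|T-\psi(\theta^+)|\le2\sqrt M\}$ has $\bbP_{\theta^+}(E)\ge3/4$. Apply
Lemma~\ref{lem:descent} with $\theta^*=\theta^+$ and $t=2\sqrt M+3$.
Assumption~\ref{as:exp}(1) gives $\bbP_{\theta^1}(E)\ge(9/16)e^{-Ct^2}$. By
Assumption~\ref{as:exp}(3), one of the saturated points $\theta^0$ has
$\bbP_{\theta^0}(E)\ge p:=e^{-Ct^2}/2$. On $E$ we have $\sqrt n\{T-\psi(\theta^0)\}\ge2-o(1)$, so
$R^+(\theta^0)\ge p$ for large $n$. Let $z\to\infty$ so slowly that $\alpha z\to0$. Then
\eqref{eq:gain} gives $R'(\theta^0)\le R(\theta^0)-p/2$. Since $s(\theta^0)\le t+1$, the risk
$R(\theta^0)$ is bounded, and the relative gain does not vanish. This proves the claim.

\smallskip
Now let $T$ be asymptotically admissible. By the claim, for all large $n$ some $\tilde\theta_n$ has
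$R(\tilde\theta_n)<e^{-c_*^2\rho^2}$. By Markov's inequality, the event
$\{\sqrt n|T-\psi(\tilde\theta_n)|>e^{-c_*^2\rho^2/4}\}$ has probability at most
$e^{-c_*^2\rho^2/2}$ under $\tilde\theta_n$. By Assumption~\ref{as:exp}(1), its probability is at
most $e^{-c_*^2\rho^2/8}$ whenever $n\|\theta-\tilde\theta_n\|^2\le c\rho^2$, for $c$ small. This is
(ii).

For (iii), the mean value theorem and Assumption~\ref{as:fun} give
\begin{equation}\label{eq:mvt}
\big|\sqrt n\{\psi(\theta')-\psi(\theta)\}+s(\theta')-s(\theta)\big|
\le\omega_n\sqrt n\,\|\theta'-\theta\|,\qquad\theta,\theta'\in\Theta_n .
\end{equation}
One of the two poles differs in depth from $\tilde\theta_n$ by at least $N$. Move a fraction $t/N$
of the way from $\tilde\theta_n$ to that pole, where $t=c'\rho$. The resulting $\theta$ satisfies
$\sqrt n\|\theta-\tilde\theta_n\|\le Ct$ and, by \eqref{eq:mvt},
$\sqrt n|\psi(\theta)-\psi(\tilde\theta_n)|\ge t/2$. If $c'$ is small, (ii) applies at $\theta$ and
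gives $R(\theta)\ge t^2/8$ for large $n$. This is (iii), after decreasing $c$.
\end{proof}

\section*{Notation and Organization}

We write $a_+=\max(a,0)$, and $a_n\asymp b_n$ when $a_n/b_n$ is bounded above and away from zero.
Constants may change from line to line. They depend only on $J$ and on the constants in the stated
assumptions. When $J=1$ the radius is written $r_n$. Following \citet{lmr}, the
\emph{assumption-lean} model $\Theta_\AL$ is \eqref{eq:sa} with the radius replaced by an arbitrary
fixed constant.

Sections~\ref{sec:gsm}--\ref{sec:ecc} apply Theorem~\ref{thm:main} to the four functionals of
\citet{lmr}. For the three quadratic ones, they also give improvements that do not use the radius.
Section~\ref{sec:end} discusses the interpretation and the limits of the results. The remaining
proofs are in the Appendix.

\section{Quadratic Functional in the Gaussian Sequence Model}\label{sec:gsm}

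Let $Y_i=\theta_i+n^{-1/2}\varepsilon_i$ for $i\ge1$, with independent standard normal
$\varepsilon_i$. In this section subscripts index coordinates. We take $J=1$, $\calK=\ell^2$ and
$\psi(\theta)=\|\theta\|^2$, and we assume $c\le\|\hat\theta\|\le C$. The DML estimator
$2\langle Y,\hat\theta\rangle-\|\hat\theta\|^2$ has MSE
$\|\theta-\hat\theta\|^4+4\|\hat\theta\|^2/n$.

\begin{lemma}\label{lem:gsm}
If $r_n\to0$ and $nr_n\to\infty$, then Assumptions~\ref{as:exp} and~\ref{as:fun} hold.
\end{lemma}

\begin{theorem}\label{thm:gsm}
Let $r_n\to0$ and $nr_n\to\infty$. Every asymptotically admissible estimator has worst-case MSE at
least $cr_n$ for all large $n$, and the asymptotically admissible estimator $\psi(\hat\theta)$ has
worst-case MSE at most $Cr_n$. The conclusions of Corollary~\ref{cor:main} hold.
\end{theorem}

The range of radii in which Corollary~\ref{cor:main} holds is sharp. Theorem~1 of \citet{bkw} bounds
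the minimax risk below by a constant times $r_n^2+\|\hat\theta\|^2\min(r_n,n^{-1})$. If
$r_n=O(n^{-1})$ or $r_n\asymp1$, the plug-in estimator is therefore rate-minimax as well as
admissible.

The competitor in Theorem~\ref{thm:main} uses $r_n$ and gains at the boundary of the model. The HOIF
estimator improves on DML in a stronger way: it does not use $r_n$, and its relative gain can tend
to one. The next theorem shows that every improvement on DML can be improved in this stronger way
too. Its only condition is accuracy on one short line segment through the pilot.

\begin{theorem}\label{thm:free}
Let $D_n\to0$ and $nD_n^2\to\infty$. Suppose that
\begin{equation}\label{eq:segment}
\sup_{0\le t\le D_n}\mse_{(1-t)\hat\theta}(T_n)=o(D_n^2).
\end{equation}
Then there is a $T'$ with $T'\preceq T$ on $\Theta_\AL$, and there are points $\theta_n^1$ such that
\begin{equation}\label{eq:ratio}
\|\theta^1_n-\hat\theta\|^2=D_n
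\qquad\text{and}\qquad
\mse_{\theta_n^1}(T_n')\big/\mse_{\theta_n^1}(T_n)\to0 .
\end{equation}
\end{theorem}

The sequence $\sqrt nD_n$ may diverge arbitrarily slowly, and the same $T'$ dominates $T$ in every
SA submodel of $\Theta_\AL$ with $r_n\ge D_n$. On the segment in \eqref{eq:segment}, DML has MSE
$O(D_n^4+n^{-1})$. So \eqref{eq:segment} holds for every estimator that is asymptotically no worse
than DML in such a submodel, and for every estimator that attains the minimax rate at all radii
simultaneously. It also holds for $T'$, so the theorem can be applied again indefinitely.

\section{Quadratic Density Integral Functional}\label{sec:density}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$ on $[0,1]^d$. Put $\theta=f-1$, and let $\calH$
consist of the square-integrable functions with integral zero. Then
$\psi=\int f^2=1+\|\theta\|^2$. For a small fixed $\kappa>0$, let $\calK$ be defined by
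$\kappa\le f\le\kappa^{-1}$. The positive lower bound is an addition to the model of \citet{lmr}. We
assume $2\kappa\le\hat f\le\kappa^{-1}-\kappa$ and $\|\hat f-1\|\ge c$. The last condition says that
the estimated influence function is not degenerate. The DML estimator
$2n^{-1}\sum_i\hat f(X_i)-\int\hat f^2$ has MSE at most $\|f-\hat f\|^4+C/n$.

\begin{lemma}\label{lem:density}
If $r_n\to0$ and $nr_n\to\infty$, then Assumptions~\ref{as:exp} and~\ref{as:fun} hold.
\end{lemma}

\begin{theorem}\label{thm:density}
Theorem~\ref{thm:gsm} holds for $\psi=\int f^2$. Moreover, if $D_n\to0$, $nD_n^2\to\infty$ and $T$
satisfies \eqref{eq:segment}, then there are $T'$ and $\theta_n^1$ satisfying \eqref{eq:ratio} and
\begin{equation}\label{eq:additive}
\mse_\theta(T_n')\le\mse_\theta(T_n)+o(n^{-1})\qquad\text{uniformly over }\Theta_\AL .
\end{equation}
\end{theorem}

The guarantee \eqref{eq:additive} is the variance-scaled criterion discussed in Appendix~B of
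\citet{lmr}. It implies $T'\preceq T$ on $\Theta_\AL$ whenever $n\,\mse_\theta(T_n)$ is bounded away
from zero. The first assertion of the theorem needs no such condition.

\section{Expected Conditional Covariance}\label{sec:ecc}

As in \citet{bkw}, we observe $n$ i.i.d.\ copies of $(X,A,Y)$, with $X$ uniform on $[0,1]^d$ and
$A,Y$ binary. Let $\theta=(a,b,m)$ collect the regressions of $A$, $Y$ and $AY$ on $X$, so that
\[
\psi(\theta)=\E\{\mathsf{cov}(A,Y\mid X)\}=\int m-\langle a,b\rangle .
\]
Let $\calK$ require the four conditional cell probabilities $m$, $a-m$, $b-m$ and $1-a-b+m$ to be at
least $\kappa$. Suppose that those of the pilot are at least $2\kappa$. The DML estimator
$n^{-1}\sum_i\{A_i-\hat a(X_i)\}\{Y_i-\hat b(X_i)\}$ has MSE at most $r_{n,1}r_{n,2}+n^{-1}$.

We take the third radius to be a constant, so $\hat m$ need not be consistent. Our verification does
require this constant to be small, whereas \citet{lmr} leave the third component effectively
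unrestricted.

\begin{lemma}\label{lem:ecc}
Let $r_{n,1},r_{n,2}\to0$ and $n\min(r_{n,1},r_{n,2})\to\infty$, and let $r_{n,3}$ be a constant in
$(0,\kappa^2/288]$. Then Assumptions~\ref{as:exp} and~\ref{as:fun} hold.
\end{lemma}

\begin{theorem}\label{thm:ecc}
Under the conditions of Lemma~\ref{lem:ecc}, every asymptotically admissible estimator has
worst-case MSE at least $c\min(r_{n,1},r_{n,2})$ for all large $n$. In particular, none attains the
doubly robust rate $r_{n,1}r_{n,2}+n^{-1}$, and the conclusions of Corollary~\ref{cor:main} hold.
\end{theorem}

\subsection*{Specializing to the Expected Conditional Variance}

When only $(X,A)$ is observed, no third component is needed. Put $\theta=a-1/2$, so that
$\psi=\E\{\mathsf{var}(A\mid X)\}=1/4-\|\theta\|^2$. Let $\calK$ be defined by
$\kappa\le a\le1-\kappa$, and assume $2\kappa\le\hat a\le1-2\kappa$ and $\|\hat a-1/2\|\ge c$. The
DML estimator $n^{-1}\sum_i\{A_i-\hat a(X_i)\}^2$ has MSE at most $\|a-\hat a\|^4+n^{-1}$.

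\begin{theorem}\label{thm:ecv}
Both assertions of Theorem~\ref{thm:density} hold for the expected conditional variance.
\end{theorem}

\section{Concluding Remarks}\label{sec:end}

In the models above, DML shares its asymptotic inadmissibility with every estimator of comparable
worst-case accuracy. Inadmissibility alone therefore cannot decide among them. A particular
domination result, such as that of \citet{lmr}, remains informative because it identifies the laws
at which the gain occurs. Where to stop improving has to be settled by a judgment about which
directions of pilot error are plausible, and the SA model does not supply one. Our competitors are
built from directions that the given estimator fails to detect. They serve to prove the theorems and
are not proposed for use.

Three questions remain open. First, the gain in Theorem~\ref{thm:main} depends on the estimator and
is obtained along a subsequence. We do not know whether a universal gain is available at all large
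$n$, as it is under the conditions of Theorem~\ref{thm:free}. Second, part (ii) shows that an
admissible estimator is nearly constant on a ball of radius of order $\rmin^{1/2}$, and we do not
know whether it must be so on the whole model. Third, our assumptions do not cover the average
treatment effect with an unknown propensity score, because Assumption~\ref{as:exp}(2) would require
linear functionals of the outcome regression to be estimable without bias.

\appendix

\section{Proofs of the Main Theorems}\label{app:theorems}

\subsection{The Results Under the SA Model}

Each estimator named in Corollary~\ref{cor:main} has a worst-case MSE that is at most a constant
times that of DML, hence $o(\rmin)$. So Theorem~\ref{thm:main}(iii) proves the corollary.

Appendix~\ref{app:lemmas} verifies Assumptions~\ref{as:exp} and~\ref{as:fun} in all four examples.
In the three quadratic examples, $r_n^2+n^{-1}=o(r_n)$ and
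$|\psi(\theta)-\psi(\hat\theta)|\le C\sqrt{r_n}$ on $\Theta_n$. For the expected conditional
covariance, $r_{n,1}r_{n,2}+n^{-1}=o(\rmin)$. Theorems~\ref{thm:gsm} and~\ref{thm:ecc}, and the
first assertions of Theorems~\ref{thm:density} and~\ref{thm:ecv}, now follow from
Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. \qed

\subsection{The Results Under the Assumption-Lean Model}

We prove Theorem~\ref{thm:free} and the second assertions of Theorems~\ref{thm:density}
and~\ref{thm:ecv}. After an affine change of $\psi$ and $T$, we have $\psi(\theta)=\|\theta\|^2$ in
all three cases. Projecting $T$ onto the closure of the interval $\psi(\Theta_\AL)$ does not
increase its loss anywhere on $\Theta_\AL$, so we may assume that $T$ is bounded.

Choose $\eta=\eta_n$ such that $\eta=o(D_n)$, $n\eta^2\to\infty$, and the supremum in
\eqref{eq:segment} is $o(\eta^2)$. Put $\theta^1=\hat\theta+D_n^{1/2}v_k$, where $v_k$ is the $k$th
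coordinate vector in the sequence model and the $k$th Rademacher function otherwise. For large $n$,
the points $(1-j\eta)\theta^1$, $j=0,1,2$, lie in $\calK$. As $k\to\infty$ they converge weakly to
$(1-j\eta)\hat\theta$. Write $\psi_0=\psi(\hat\theta)$, $\psi_1=\psi(\theta^1)$ and
$B=\psi_1-\psi_0$. By the weak continuity in Assumption~\ref{as:exp}(3), we can choose $k=k(n)$ so
that $B/D_n\to1$ and
\begin{equation}\label{eq:three}
\E_{(1-j\eta)\theta^1}\{T-(1-j\eta)^2\psi_0\}^2=o(\eta^2),\qquad j=0,1,2 .
\end{equation}
In particular, $\mse_{\theta^1}(T)=\{1+o(1)\}D_n^2$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $T^{(j)}=T(Y-j\eta\theta^1)$, with any auxiliary randomization held fixed, and define
\[
E=\big\{T\le\psi_0+B/4,\quad|T^{(1)}-T^{(2)}|\ge\eta\psi_0,\quad
\langle Y-\theta^1,\theta^1\rangle\ge-\eta\big\}.
\]
Set $T'=\psi_1$ on $E$ and $T'=T$ otherwise. Under $\theta^1$, \eqref{eq:three} gives
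$T^{(1)}-T^{(2)}=\{2+o_P(1)\}\eta\psi_0$ and $T=\psi_0+o_P(B)$. Since also $n\eta^2\to\infty$, we
have $\bbP_{\theta^1}(E)\to1$. Hence
\[
\mse_{\theta^1}(T')\le2B^2\,\bbP_{\theta^1}(E^c)+2\E_{\theta^1}(T-\psi_0)^2=o(D_n^2),
\]
which proves \eqref{eq:ratio}.

Now take any $\theta\in\Theta_\AL$ and put $\Delta=\psi_1-\psi(\theta)$. If $\Delta\le B/4$, then on
$E$ we have $\psi(\theta)-T\ge3B/4-\Delta\ge|\Delta|$. The loss of $T'$ is then nowhere larger than
that of $T$.

Suppose that $\Delta>B/4$. The MSE increases by at most $\Delta^2\bbP_\theta(E)$, and we bound this
probability in terms of the risk of $T$ itself. Since
$2\langle\theta^1,\theta^1-\theta\rangle=\Delta+\|\theta^1-\theta\|^2$, on $E$ we have
$\langle Y-\theta,\theta^1\rangle\ge\Delta/2-\eta$. Therefore, on $E$ and for $j=1,2$,
\[
\log\frac{d\bbP_{\theta+j\eta\theta^1}}{d\bbP_\theta}
=nj\eta\big\{\langle Y-\theta,\theta^1\rangle-j\eta\psi_1/2\big\}\ge n\eta\Delta/4
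\]
once $n$ exceeds a threshold that does not depend on $\theta$. The law of $T^{(j)}$ under
$\theta+j\eta\theta^1$ is the law of $T$ under $\theta$. It follows that
\[
2\,\mse_\theta(T)\ge e^{n\eta\Delta/4}\,
\E_\theta\Big[\mathbf 1_E\sum_{j=1}^2\{T^{(j)}-\psi(\theta)\}^2\Big]
\ge\tfrac12\,e^{n\eta\Delta/4}\,\eta^2\psi_0^2\,\bbP_\theta(E).
\]
Because $n\eta^2\ge1$, the relative increase in MSE is at most
$4\psi_0^{-2}(\Delta/\eta)^2e^{-\Delta/(4\eta)}$. This tends to zero uniformly in $\theta$, since
$\Delta/\eta\ge B/(4\eta)\to\infty$.
\end{proof}

\begin{proof}[Proof of the second assertions of Theorems~\ref{thm:density} and~\ref{thm:ecv}]
Let $\hat L=2S(\theta^1)-\psi_1-\eta$ and $T'=\max(T,\hat L)$. Here $\hat L$ is a lower confidence
bound for a convex functional, in the spirit of \citet{donoho}. Indeed,
$2\langle\theta^1,\theta\rangle-\psi_1\le\psi(\theta)$ for all $\theta$. Apply
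Assumption~\ref{as:exp}(2) with $g=\theta^1$, and use $x_+^2\le e^x$, to get
\[
\mse_\theta(T')-\mse_\theta(T)\le\E_\theta\{\hat L-\psi(\theta)\}_+^2
\le n^{-1}\E_\theta(2\xi-\sqrt n\eta)_+^2\le Cn^{-1}e^{-\sqrt n\eta}.
\]
This is \eqref{eq:additive}. Since $\psi_1>\psi_0$, we also have
$(T'-\psi_1)^2\le(T-\psi_0)^2+(\hat L-\psi_1)^2$. Under $\theta^1$ the right side has expectation
$O(\eta^2)=o(D_n^2)$, which gives \eqref{eq:ratio}.
\end{proof}

\section{Discussion on the Admissibility Criterion}\label{app:criterion}

If the gain were allowed to vanish, inadmissibility would be almost automatic. Suppose that
$\inf_{\Theta_n}\mse_\theta(T_n)>0$ for each $n$, and put $T_n'=(1-w_n)T_n+w_n\psi(\hat\theta)$ with
$0<w_n<1$. By convexity,
\[
\mse_\theta(T_n')\le(1-w_n)\,\mse_\theta(T_n)+w_n\{\psi(\theta)-\psi(\hat\theta)\}^2 .
\]
If $w_n\to0$ fast enough, then $T'\preceq T$, with a strict gain at $\hat\theta$ for every $n$. This
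works in any model on which $\psi$ is bounded, and it is the reason for the fixed $\delta$ in
Definition~\ref{def:adm}.

With a fixed $\delta$, admissibility is compatible with accuracy, even on a shrinking parameter set
with a known boundary. The next proposition shows this for a segment of the SA ball. We use the
following classical fact. Let $Z\sim N(h,1)$, and let $m_I(Z)$ be the posterior mean of $h$ under
Lebesgue measure on an interval $I$. If $I$ is the line \citep{blyth} or a closed half-line
\citep{katz,brown}, then $m_I$ is admissible for $h\in I$ under squared error.

\begin{proposition}
In the setting of Theorem~\ref{thm:gsm}, replace $\Theta_n$ by the segment joining its two poles.
Then there is an asymptotically admissible estimator with worst-case MSE $O(n^{-1})$.
\end{proposition}

\begin{proof}
With $u=\hat\theta/\|\hat\theta\|$, the statistic
$Z=\sqrt n\langle Y-\hat\theta,u\rangle\sim N(h,1)$ is sufficient, where $|h|\le\rho$. The
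functional is an affine function of $\tau(h)=h+h^2/(2\sqrt n\|\hat\theta\|)$, with slope
$2\|\hat\theta\|/\sqrt n$. The derivative of $\tau$ tends to one uniformly on $[-\rho,\rho]$.
Estimate $\tau(h)$ by $T=\tau\{m_{[-\rho,\rho]}(Z)\}$. If $0\in I$, then $m_I(z)$ lies between
$m_{(-\infty,0]}(z)$ and $m_{[0,\infty)}(z)$, so $|m_I(z)|\le|z|+1$. By translation, $T$ has
uniformly bounded risk.

Suppose that $T'\preceq T$ has a fixed relative gain at points $h_n$ along a subsequence. By
sufficiency and convexity, we may take $T'$ to be a function of $Z$. Along a further subsequence,
the intervals $[-\rho,\rho]-h_n$ converge to a line or closed half-line $I$ that contains $0$. Let
$y$ be $0$ or an interior point of $I$. By dominated convergence, the risk of $T$ at $h_n+y$
converges to that of $m_I$ at $y$.

The functions $T'(h_n+\cdot)-\tau(h_n)$ are bounded in $L^2\{N(0,1)\}$, so a subsequence has a weak
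limit $m'$. The risk at $y$ is a convex function of the estimator, and it is lower semicontinuous on
this space by Fatou's lemma. It is therefore weakly lower semicontinuous. Since
$\tau(h_n+y)-\tau(h_n)\to y$, the risk of $m'$ is at most that of $m_I$ on the interior of $I$, and
strictly smaller at $0$. Fatou's lemma extends the inequality to the endpoint of $I$. This
contradicts the admissibility of $m_I$.
\end{proof}

\section{Proofs of Lemmas in the Main Text}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:clip}}

Write $x_j^0=x_j(\theta^0)$, which is a unit vector, and define the depth relative to $\theta^0$ by
\[
q(\theta)=\sum_j\rho_j\mu_j\{1-\langle x_j^0,x_j(\theta)\rangle\}.
\]
For a unit vector $v$ and $\|x\|\le1$, we have $2(1-\langle v,x\rangle)=\|x-v\|^2+1-\|x\|^2$. This
identity and the bound $\|x-u_j\|^2\le2\|x-x_j^0\|^2+2\|x_j^0-u_j\|^2$ give, on $\Theta_n$,
\begin{equation}\label{eq:geom}
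\sum_j\rho_j\|x_j-x_j^0\|^2\le Cq,\qquad
\sum_j\rho_j\|x_j-u_j\|^2\le Cs,\qquad
s\le2q+2s(\theta^0).
\end{equation}

\emph{Affine bounds.} Let $\tau(\theta)=\sqrt n\{\psi(\theta)-\psi(\theta^0)\}$ and
$\ell(\theta)=\sqrt n\langle\dot\psi_{\theta^0},\theta-\theta^0\rangle$. By \eqref{eq:rem} and
\eqref{eq:geom}, $|\tau-\ell|\le C\omega_nq\le q/2$ for large $n$. The affine functions
$U=\ell+q+\alpha z$ and $L=\ell-q-z$ therefore satisfy
\begin{equation}\label{eq:slack}
U-\tau\ge\alpha z+q/2,\qquad\tau-L\ge z+q/2\qquad\text{on }\Theta_n .
\end{equation}
Up to known additive constants, $U=\sqrt n\langle g^U,\theta\rangle$ and
$L=\sqrt n\langle g^L,\theta\rangle$, where
\[
g_j^U=\dot\psi_{\theta^0,j}-\mu_jx_j^0,\qquad g_j^L=\dot\psi_{\theta^0,j}+\mu_jx_j^0 .
\]
Both have supremum norm at most $C\sqrt n/\rho$, and $\|g^L\|\le C$. The two terms in $g^U$ nearly
cancel. Indeed, by \eqref{eq:geom} and $s(\theta^0)\le z$,
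\[
\|g^U\|\le\omega_n+C\Big(\sum_j\|u_j-x_j^0\|^2\Big)^{1/2}\le\omega_n+C(z/\rho)^{1/2}\le C\alpha .
\]
Let $\hat U$ and $\hat L$ be the statistics obtained by substituting $S(g)$ for
$\langle g,\theta\rangle$ in $U$ and $L$.

\emph{Tail bounds.} We have $\alpha\le1$ for large $n$. Take $\sigma=\alpha$ for $\hat U$ and
$\sigma=1$ for $\hat L$. Let $\xi$ be the corresponding estimation error, and put
$t=\sigma z+q(\theta)/2$. Choose $y=c\min(t/\sigma^2,\rho)$ with $c$ small. Then $y\ge c$, and
Assumption~\ref{as:exp}(2) applies. Since $x_+^2\le y^{-2}e^{yx}$,
\[
\E_\theta(\pm\xi-t)_+^2\le y^{-2}e^{Cy^2\sigma^2-yt}\le C\exp\{-c\min(t^2/\sigma^2,\,t\rho)\}.
\]
Now $t/\sigma\ge z+q/2$. Also $t\rho\ge z^2+q\rho/2$, because
$\sigma\rho\ge(z\rho)^{1/2}\ge z$. Hence
$\min(t^2/\sigma^2,t\rho)\ge\frac14\min(z+q,\rho)^2$. By \eqref{eq:geom}, $z+s\le3(z+q)$. Together
with \eqref{eq:slack}, these bounds show that, for a constant $\gamma\in(0,1)$,
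\begin{equation}\label{eq:tails}
\E_\theta\{\tau(\theta)-\hat U\}_+^2+\E_\theta\{\hat L-\tau(\theta)\}_+^2
\le C\exp\big[-2\gamma^2\min\{z+s(\theta),\rho\}^2\big].
\end{equation}

\emph{The competitor.} Put $W=\sqrt n\{T-\psi(\theta^0)\}$ and $W'=\min\{\max(W,\hat L),\hat U\}$,
and let $T'=\psi(\theta^0)+W'/\sqrt n$. Since $\min(W,\hat U)\le W'\le\max(W,\hat L)$,
\[
(W'-\tau)^2\le(W-\tau)^2+(\tau-\hat U)_+^2+(\hat L-\tau)_+^2 .
\]
With \eqref{eq:tails}, this proves \eqref{eq:harm}.

At $\theta^0$ we have $\tau=\ell=q=0$, so $\E_{\theta^0}\hat U^2\le C\alpha^2z^2$ and
$\E_{\theta^0}\hat L^2\le Cz^2$. The inequalities $\min(\hat L,\hat U)\le W'\le\hat U$ give
$(W')^2\le\hat L^2+\hat U^2$, which proves \eqref{eq:cap}. The inequalities
$\min(W,\hat U)\le W'\le\hat U$ give $(W')^2\le(-W)_+^2+\hat U^2$, which proves \eqref{eq:gain}.
\qed

\subsection{Proof of Lemma~\ref{lem:descent}}

Put
\[
\theta^1=\theta^*+\frac{t}{N-s(\theta^*)}\,(\hat\theta-\theta^*).
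\]
The coefficient is at most $2t/N\le1$, so $\theta^1\in\Theta_n$. Since $s$ is affine,
$s(\theta^1)=s(\theta^*)+t$. Since $\sqrt n\|\hat\theta-\theta^*\|\le\sum_j\rho_j\le CN$, we have
$\sqrt n\|\theta^1-\theta^*\|\le Ct$. By \eqref{eq:mvt}, which uses only Assumption~\ref{as:fun},
\[
\sqrt n\{\psi(\theta^*)-\psi(\theta^1)\}\ge t-C\omega_nt .
\]
By Assumption~\ref{as:exp}(3), some sequence of saturated points converges weakly to $\theta^1$. All
but finitely many of its terms $\theta^0$ satisfy $|s(\theta^0)-s(\theta^1)|\le1$ and
$\sqrt n|\langle\dot\psi_{\theta^1},\theta^0-\theta^1\rangle|\le1$. For these terms, \eqref{eq:rem}
and the second inequality in \eqref{eq:geom} give
\[
\sqrt n|\psi(\theta^0)-\psi(\theta^1)|
\le1+\omega_n\sum_j\rho_j\|x_j(\theta^0)-x_j(\theta^1)\|^2
\le1+C\omega_n\{s(\theta^0)+s(\theta^1)\}.
\]
The last two displays prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:gsm}}

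Assumption~\ref{as:exp}(1) follows from the Cauchy--Schwarz inequality and the identity
$\E_\theta(d\bbP_{\theta'}/d\bbP_\theta)^2=e^{n\|\theta'-\theta\|^2}$. For (2), take
$S(g)=\sum_ig_iY_i$, so that $\xi\sim N(0,\|g\|^2)$.

For (3), let $Z_\theta=d\bbP_\theta/d\bbP_0$, so that
$\E_0Z_\theta Z_{\theta'}=e^{n\langle\theta,\theta'\rangle}$. Suppose that $\theta^{(k)}\to\theta$
weakly. Then the $Z_{\theta^{(k)}}$ are bounded in $L^2(\bbP_0)$, and their inner products with each
$Z_{\theta'}$ converge to that of $Z_\theta$. All these variables lie in the closed span of the
$Z_{\theta'}$, so $Z_{\theta^{(k)}}\to Z_\theta$ weakly in $L^2(\bbP_0)$. This gives the required
continuity. Next let $\theta\in\Theta_n$, and let $e_k$ be the $k$th coordinate vector. By the
intermediate value theorem, $\theta+t_ke_k$ is saturated for some $t_k\in[0,2\sqrt{r_n}]$. These
points converge weakly to $\theta$.

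Assumption~\ref{as:fun} holds with $\dot\psi_\theta=2\theta$ and $\omega_n=2\sqrt{r_n}$, because the
remainder in \eqref{eq:rem} equals $\|\theta'-\theta\|^2$. \qed

\subsection{Proof of Lemmas~\ref{lem:density} and~\ref{lem:ecc}}

The same argument covers the density, the expected conditional covariance and the expected
conditional variance. In each case, one observation has a density $p_\theta$, with respect to
Lebesgue measure or its product with a counting measure. This density is affine in $\theta(x)$ and
lies in $[\kappa,\kappa^{-1}]$. The constraints that define $\calK$ within $\calH^J$ are pointwise,
and they hold at every $x$ with $\max_j|\theta_j(x)-\hat\theta_j(x)|\le\kappa/3$. For large $n$, all
radii are at most $\kappa^2/288$.

Since $\int p_{\theta'}^2/p_\theta\le1+C\|\theta'-\theta\|^2$, the Cauchy--Schwarz inequality gives
Assumption~\ref{as:exp}(1). For (2), let $S(g)$ be the sample mean of
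\[
g(X),\qquad g_1(X)A+g_2(X)Y+g_3(X)AY,\qquad\text{or}\qquad g(X)(A-1/2),
\]
respectively. Each summand has mean $\langle g,\theta\rangle$, variance at most $C\|g\|^2$, and
absolute value at most $3\|g\|_\infty$. The bound on the moment generating function follows from
$e^x\le1+x+Cx^2$ for $|x|\le6$.

For (3), weak convergence of $\theta^{(k)}$ implies weak $L^2$ convergence of $p_{\theta^{(k)}}$.
For fixed $n$, the $n$-fold product densities are uniformly bounded, and their integrals against
product functions converge. They therefore converge weakly in $L^2$, which gives the required
continuity. Next let $\theta\in\Theta_n$, and put
\[
G=\{x:\ \max_j|\theta_j(x)-\hat\theta_j(x)|\le\kappa/6\}.
\]
By Chebyshev's inequality, the Lebesgue measure $|G|$ is at least
$1-36\kappa^{-2}\sum_jr_{n,j}\ge1/2$. Let $(v_k)$ be an orthonormal Rademacher system on $G$, so
that $v_k$ has integral zero, equals $\pm|G|^{-1/2}$ on $G$, and vanishes elsewhere. By the
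intermediate value theorem, there are $t_{jk}\in[0,2r_{n,j}^{1/2}]$ with
$\|\theta_j+t_{jk}v_k-\hat\theta_j\|^2=r_{n,j}$. Since
$\|t_{jk}v_k\|_\infty\le(8r_{n,j})^{1/2}\le\kappa/6$, the points $(\theta_j+t_{jk}v_k)_{j\le J}$ lie
in $\calK$. They are saturated and converge weakly to $\theta$.

It remains to check Assumption~\ref{as:fun}. For the density and the expected conditional variance,
take $\dot\psi_\theta=2\theta$ and $\dot\psi_\theta=-2\theta$, respectively, with
$\omega_n=2\sqrt{r_n}$. For the expected conditional covariance, take $\dot\psi_\theta=(-b,-a,1)$
and $\omega_n=(r_{n,1}+r_{n,2})^{1/2}$. The remainder is then
$|\langle a'-a,b'-b\rangle|\le\|a'-a\|^2+\|b'-b\|^2$, which gives \eqref{eq:rem}. In every case, the
conditions on the pilot give $c\le\mu_j\le C$ and $\|u_j\|_\infty\le C$. Each component of
$\theta^\pm-\hat\theta$ either tends to zero uniformly or equals the constant $\pm r_{n,3}^{1/2}$,
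whose absolute value is less than $\kappa/3$. So the poles belong to $\calK$ for large $n$. \qed

\end{document}
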